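# An almost linear algorithm for strongly correlated knapsack problems with all capacities

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a Strongly Correlated Knapsack Problem with positive integer weights, the value of a solution depends only on its weight and its cardinality. Pisinger's dynamic programming algorithm lists the weight sums up to the capacity $c$ that are attained by exactly $\beta$ of the $n$ items. It takes $O(nr)$ time, where $r-1$ is the capacity left by the $\beta$ lightest items.

We give a randomized (Monte Carlo) algorithm which produces the same list in time $O(n)+r\,2^{O(\sqrt{\log r\log\log r})}$. In time $O(n)+c\,2^{O(\sqrt{\log c\log\log c})}$ it finds the lists for all $\beta$ at once, in compressed form, and hence the optimal value for every capacity up to $c$. Almost linear bounds were previously known for a single target, while the best bound for all capacities was $\tilde O(n+c^{3/2})$.

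*Keywords:* Knapsack Problem; Subset Sum; Cardinality Constraint; Sumsets; Randomized Algorithm

## 1. Introduction

A knapsack instance is strongly correlated if every profit exceeds the corresponding weight by the same charge $k$. To solve such an instance it is enough to know which pairs of weight and cardinality are attainable. Pisinger [13, Theorem 14] showed that the attainable weights for one cardinality $\beta$ can be found in $O(nr)$ time and space. Here $r=c-v+1$, and $v$ is the weight of the $\beta$ lightest items.

Without cardinalities, all subset sums up to $c$ can be found in $\tilde O(n+c)$ time by Bringmann's algorithm [4]. Keeping track of the cardinality has been more expensive. Koiliaris and Xu [12] find all attainable pairs in $\tilde O(nc)$ time. Bhati, Dhar, Dutta, Rajasree and Węgrzycki [3] test a single pair in $\tilde O(n+\sqrt n\,c)$ time, and they find the largest cardinality for every weight up to $c$ in $\tilde O(n+c^{3/2})$ time. They ask whether the exponent $3/2$ can be lowered to $4/3$. When items may be repeated freely, the analogous problem has a near linear algorithm [8].

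For a single target, Jin and Mao [11] and Chen, Mao and Zhang [7] recently solved Subset Sum deterministically in time almost linear in the largest weight $R$. The vector version [7, Theorem 1.1] tests one pair of weight and cardinality in $O_\varepsilon(n+R^{1+\varepsilon})$ time, for any fixed $\varepsilon>0$. These results do not list the attainable sums.

Write $\Phi(x)$ for a factor $2^{O(\sqrt{\log x\log\log x})}$. We compute Pisinger's list in time $O(n)+r\Phi(r)$, and the lists for all cardinalities together in time $O(n)+c\Phi(c)$. In particular, the exponent $3/2$ of [3] drops to $1+o(1)$. For a single target, our bound can gain only a lower order factor over [7], and our algorithm is randomized.

Sets of sums are stored as unions of arithmetic progressions with a common difference, a representation proposed for ordinary subset sums in [11]. Like [7, 11], we separate an easy interior from a thin boundary and cover the boundary economically. Those papers use the Conlon–Fox–Pham theorem and Macbeath regions for this purpose. We use an elementary clustering procedure instead.

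Section 2 states the problem and the tools. Section 3 develops the clustering, and Section 4 uses it to add two compressed sets. Section 5 gives the main algorithm, and Section 6 treats inverse and collapsing problems.

## 2. Strongly correlated problems

Given integer weights $1\le w_j\le R$, an integer capacity $c\ge1$ and a charge $k>0$, the problem SCKP is
$$
\max\Big\{\sum_{j=1}^n (w_j+k)x_j:\ \sum_{j=1}^n w_jx_j\le c,\ x\in\{0,1\}^n\Big\}.
$$
A pair $(\mu,\beta)$ is *attainable* if some $\beta$ items have total weight $\mu$. We work on a word RAM whose words can hold the input numbers.

For $X,Y\subseteq\mathbb Z^2$, let $X\pm Y$ denote the sum and difference sets. We write $jX$ for the $j$-fold sum $X+\dots+X$, with $0X=\{0\}$, and $j\cdot X$ for $\{jx:x\in X\}$.

Fix a sufficiently large size parameter $N$ and a sufficiently large constant $\gamma$, and put
$$
\kappa=\lceil\gamma\log N\rceil,\qquad \theta=\big\lceil 2^{\sqrt{\log N\log\log N}}\,\big\rceil .
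$$
The notation $f\lesssim g$ means $f\le\theta^{O(1)}g$, with an absolute constant in the exponent. We also use
$$
\eta=2\kappa\theta,\qquad \ell_0=\kappa^2\eta,\qquad \ell_1=3\kappa^3\ell_0,\qquad J=\kappa\ell_1,\qquad L=\kappa J .
$$
Each of these is $\theta\kappa^{O(1)}$. All finite sets below have coordinates of absolute value $\lesssim N$, and so have at most $2^\kappa$ points. *With high probability* means with failure probability $N^{O(1)}2^{-\Omega(\kappa)}$. By the choice of $\gamma$, all failures together have probability at most $N^{-10}$.

We use four known results.

**(A) Sparse convolution** [5]. Two nonnegative integer vectors can be convolved in time linear in the number of nonzero output entries, up to factors polylogarithmic in the lengths and entries. Encoding points as integers, we can thus compute $X+Y$, also with weights, in time $\lesssim|X+Y|$.

**(B) Witnesses** [14]. Suppose that each output $z$ has a set of witnesses in a set $\Omega$. Suppose also that, for any weights on $\Omega$, we can compute the total witness weight of every $z$. Then $O(\kappa^2)$ such computations find, with high probability, one witness for every $z$ that has any. Indeed, one samples $\Omega$ at the rates $1,\frac12,\frac14,\dots$, and a unique sampled witness is revealed by the number and the index sum of the sampled witnesses.

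**(C) Submultiplicativity** [10]. For finite nonempty sets $X_0,\dots,X_t$ in an abelian group,
$$
|X_0+\dots+X_t|^{t}\le\prod_{i=0}^t\Big|\sum_{j\ne i}X_j\Big|.
$$

**(D) Shapley–Folkman lemma** [15]. In $\mathbb R^d$, every point of $\sum_i\operatorname{conv}X_i$ is a sum of points $x_i\in\operatorname{conv}X_i$ with $x_i\in X_i$ for all but at most $d$ indices.

A set $D$ is *dissociated* if its subset sums are distinct. Counting these sums gives $|D|\le\kappa$. Let $\operatorname{span}D$ be the set of combinations of $D$ with coefficients in $\{-1,0,1\}$. Adding a point outside its span keeps a set dissociated.

## 3. Labels and clusters

This section shows how to collect rays $u,u+a,u+2a,\dots$ into groups with small sumsets. We begin with a growth bound. Its proof uses minimal representations, in the manner of Eisenbrand and Shmonin [9].

**Theorem 1.** *Let $P,\Lambda$ be finite and nonempty, with $|\Lambda|\le\kappa$. For $i,j\le\theta\kappa^{O(1)}$ we have $|P+i\Lambda-j\Lambda|\lesssim|P-\eta\Lambda|$.*

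**Proof.** Put $\Gamma=-\Lambda$. Every element of $\Lambda$ equals the sum of all elements of $\Lambda$ plus $|\Lambda|-1$ elements of $\Gamma$. Hence $P+i\Lambda-j\Lambda$ lies in a translate of $P+Q\kappa\theta\,\Gamma$ for an integer $Q=\kappa^{O(1)}$. After a translation we may assume $\Gamma=\{0,g_1,\dots,g_m\}$.

For each point of $P+Q\kappa\theta\,\Gamma$, choose a representation $p+\sum_t x_tg_t$ with $p\in P$ and integers $x_t\ge0$. Take $\sum x_t$ minimal, and break ties by taking $x$ lexicographically smallest. If $0\le y\le x$, then $(p,y)$ is also a chosen representation, because a better one $(p',y')$ would make $(p',x-y+y')$ better than $(p,x)$.

These $\prod(x_t+1)$ representations therefore give distinct points of $p+Q\kappa\theta\,\Gamma$. So $\prod(x_t+1)\le2^\kappa$, and at most $\kappa/\log\theta$ coordinates satisfy $x_t\ge\theta$.

Replace each such coordinate by $\theta+\lfloor(x_t-\theta)/Q\rfloor$. The result is a chosen representation with coordinate sum at most $2\kappa\theta=\eta$, so it is determined by a point of $P+\eta\Gamma$. It arises from at most $Q^{\kappa/\log\theta}=\theta^{O(1)}$ representations. ∎

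A *label* is a set in which different subsets of equal size have different sums. By counting, a label has at most $\kappa$ elements. Define the *hull* of a set by
$$
\langle\Lambda\rangle=(\kappa+1)\Lambda-\kappa\Lambda,\qquad\langle\emptyset\rangle=\emptyset .
$$
If $\Lambda$ is a label and $a\notin\langle\Lambda\rangle$, then $\Lambda\cup\{a\}$ is a larger label. Indeed, an equality of sums involving $a$ would put $a$ in $j\Lambda-(j-1)\Lambda$ for some $j\le\kappa$.

Fix a finite set $U$ of sources, a finite set $W$ of steps and any set $Z$ of targets. Their *corridor* consists of the sets
$$
K_\tau=(U+\tau W)\cap\big(Z-(J-\tau)W\big),\qquad 0\le\tau\le J .
$$
Put $\sigma=\max_\tau|K_\tau|$. A *probe* is a triple $(z,\tau,\Lambda)$ with $z\in K_\tau$ and $\emptyset\ne\Lambda\subseteq W$. It has *depth* $d\le\tau$ if
$$
z-d\Lambda\subseteq U+(\tau-d)W .
$$
A probe of depth $d$ also has every smaller depth, and therefore
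$$
z-j\Lambda\subseteq K_{\tau-j}\qquad(0\le j\le d).\tag{1}
$$

If $a\in W$, $d\le\ell$ and $z+\ell a\in K_{\tau+\ell}$, then the *extension*
$$
(z+\ell a,\ \tau+\ell,\ \Lambda\cup\{a\})\tag{2}
$$
also has depth $d$. To see this, subtract $i$ copies of $a$ and $d-i$ elements of $\Lambda$ from $z+\ell a$. The result lies in $U+(\tau-d+i)W+(\ell-i)a$. When $\Lambda=\emptyset$ and $z\in K_\tau$, the probe (2) has depth $\ell$.

The next procedure resembles the cluster sampling of Baswana and Sen [2]. A probe whose neighbourhood is crowded gives up its label and takes that of a neighbour.

**Theorem 2.** *Suppose that $M$ probes of depth $d\ge\kappa\eta$ are given, whose third components are labels. In time $\lesssim M+\sigma$, with high probability, we can replace each label by one of the given labels so that all probes have depth $d-\kappa\eta$. We can also divide the probes into clusters with common $\tau$ and $\Lambda$, whose point sets $P$ satisfy*
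$$
\sum_{\text{clusters}}|P+i\Lambda-j\Lambda|\lesssim\sigma\qquad\text{for } i,j\le\theta\kappa^{O(1)}.\tag{3}
$$

**Proof.** There are $J+1\lesssim1$ values of $\tau$, so we treat each separately. Consider nodes $(j,y)$ with $0\le j\le\eta$ and $y\in K_{\tau-j}$. We perform $\kappa$ rounds, each starting with no marks. A node is *full* when it carries the marks of $\kappa$ labels.

In a round, process the labels one at a time. For a label $\Lambda$, start one search from all nodes $(0,z)$ of its probes. A full node is not expanded. Any other node $(j,y)$ is marked by $\Lambda$, and if $j<\eta$ the search continues to $(j+1,y-a)$ for each $a\in\Lambda$. By (1), these are nodes. A round places at most $\kappa(\eta+1)\sigma$ marks, so it takes time $\lesssim M+\sigma$.

Call a probe *blocked* if the search can reach a full node from its starting node. A backward pass along the explored arcs finds the blocked probes, with one such node for each. The unblocked probes with label $\Lambda$ form a cluster and take no further part. All nodes $(\eta,y)$ with $y\in P-\eta\Lambda$ are marked by $\Lambda$. The clusters of a round therefore satisfy $\sum|P-\eta\Lambda|\le\kappa\sigma$, and Theorem 1 gives (3).

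At the end of a round, each label survives with probability $1/2$. With high probability, every full node carries a surviving label. A blocked probe at $z$ takes such a label $\Lambda'$ from its full node $(j,y)$.

Suppose that all probes had depth $d'$ at the start of the round. We have $z\in y+jW$, and $y\in z'-j\Lambda'$ for some probe $(z',\tau,\Lambda')$. Hence
$$
z-(d'-j)\Lambda'\subseteq jW+z'-d'\Lambda'\subseteq U+(\tau-d'+j)W .
$$
Thus a round costs at most $\eta$ in depth, and (1) remains applicable in every round. With high probability no label survives $\kappa$ rounds, so no probe is left over. ∎

The procedure never lists $U$, $W$ or $Z$. We apply it in two ways. The first replaces all rays of a product $U\times W$ by few probes.

**Theorem 3.** *Let $Z=\mathbb Z^2$, so that $\sigma=|U+JW|$. Given $U$ and $W$, we can find in time $\lesssim\sigma$, with high probability, a list of probes of depth $2\kappa^3\ell_0$ whose third components are labels. For every $(u,a)\in U\times W$, the list contains a probe $(u+\tau a,\tau,\Lambda)$ with $a\in\langle\Lambda\rangle$.*

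**Proof.** Let $\Omega_0=U$, with empty labels. For $i=1,\dots,\kappa$ put
$$
\Omega_i=\{z+\ell_1a:\ z\in\Omega_{i-1},\ a\in W\setminus\langle\Lambda(z)\rangle\},
$$
where $\Lambda(z)$ is the label of $z$ at the end of stage $i-1$. For each point of $\Omega_i$, choose one such representation and form the probe (2) at time $i\ell_1$. Apply Theorem 2 and add the resulting probes to the list. The labels of stage $i$ have size $i$, and the depth never falls below $\ell_1-\kappa^2\eta\ge2\kappa^3\ell_0$.

Given $(u,a)$, we have $u+\ell_1a\in\Omega_1$. Let $i$ be the last stage with $z=u+i\ell_1a\in\Omega_i$. If $i<\kappa$, maximality gives $a\in\langle\Lambda(z)\rangle$. If $i=\kappa$, the same holds because no label has size $\kappa+1$.

It remains to compute $\Omega_i$. Convolving $\Omega_{i-1}$ with $\ell_1\cdot W$ counts all representations. From this we subtract, for each cluster of stage $i-1$, the convolution of $P$ with $\ell_1\cdot(W\cap\langle\Lambda\rangle)$. What remains counts exactly the permitted representations. By (A) and (3), the hulls and convolutions take time $\lesssim\sigma$. The same calculation works with weights on $\Omega_{i-1}$, so (B) supplies the representations. ∎

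The second application merges probes of different origins.

**Theorem 4.** *Suppose that $M$ probes $(z,\tau,\Gamma)$ of depth $2\kappa^3\ell_0$ are given, with $|\Gamma|\le2\kappa^2$. In time $\lesssim M+\sigma$, with high probability, we can find pairs $(P,\Lambda)$ satisfying (3). We can assign one of them to each probe so that $\Gamma\subseteq\langle\Lambda\rangle$ and $z\in P+j\langle\Lambda\rangle$ for some $j\le J$.*

**Proof.** Move each probe back by $\kappa\ell_0$ copies of every element of its set $\Gamma$, and give it the empty label. By (1), the new point lies in the corridor at time $\tau-\kappa\ell_0|\Gamma|$. It stays in the corridor when any of the removed steps are restored.

Now proceed in stages. Every unfinished probe picks an element $a\in\Gamma$ outside the hull of its current label, and is extended as in (2) with $\ell=\ell_0$. Then Theorem 2 is applied. A probe finishes if $\Gamma$ lies in the hull of its new label, and it is assigned to its current cluster.

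Labels have size $i$ at stage $i$, so there are at most $\kappa$ stages. The removed steps and the initial depth $\ell_0=\kappa^2\eta$ suffice for this many. The original point differs from the final one by at most $J$ elements of $\Gamma\subseteq\langle\Lambda\rangle$. By (3), all hulls can be listed in time $\lesssim\sigma$. ∎

## 4. Adding two tables

Consider sets $A_i\subseteq[-s_i,s_i]\times[-\lambda,\lambda]$ of integer points, with $0\in A_i$, $s_i\ge1$, $\lambda\lesssim1$ and $\sum s_i\lesssim N$. For an index set $I$, put
$$
F(I)=\sum_{i\in I}A_i,\qquad s(I)=\sum_{i\in I}s_i .
$$
The set $F(I)$ can have about $|I|\,s(I)$ points. Our aim is to describe it in time $\lesssim s(I)$. We first show that most summands can be imitated by many small groups of summands.

**Theorem 5.** *Let $m=|I|\ge\kappa^6$. In time $\lesssim s(I)$, with high probability, we can find a set $G=-G$ and a partition of $I$ into $\lfloor m/\kappa^5\rfloor$ bundles of at most $4\kappa^5$ indices, such that*

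1. *$A_i\subseteq G$ for at least $3m/4$ indices $i$;*
2. *$G\subseteq F(I')-F(I')$ for every bundle $I'$.*

**Proof.** Sample the indices with probability $\kappa^4/m$ and build a dissociated set greedily. Whenever a sampled $A_i$ has a point outside the current span, add one such point. The final span lies in $F(\text{sample})-F(\text{sample})$ and contains all but at most $\kappa$ of the sampled sets. It lies in a box with $\lesssim s(I)$ points, so it can be maintained explicitly.

There are at most $2^{O(\kappa^2)}$ possible dissociated sets. Suppose that the span of a fixed one fails to contain more than $m/(4\kappa)$ of the sets $A_i$. By the Chernoff bound, the probability of sampling at most $\kappa$ of these is $2^{-\Omega(\kappa^3)}$. So with high probability the final span contains all but $m/(4\kappa)$ of the sets.

Let $G$ be the intersection of the spans obtained from $\kappa$ independent samples. This gives the first property. With high probability, each point of $G$ also has probability at least $1/2$ of lying in the span of a fresh sample, since any other point enters $G$ with probability at most $2^{-\kappa}$.

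Assign the indices to bundles independently and uniformly. The Chernoff bound controls their sizes. A bundle contains each index with probability at least $\kappa^5/m$, so it can be coupled to contain $\kappa$ independent samples. The set $F(I')-F(I')$ grows with $I'$, and therefore misses a given point of $G$ with probability at most $2^{-\kappa}$. A union bound finishes the proof. ∎

For the rest of this section, assume also that $e=(0,1)$ belongs to every $A_i$. The *table* of a set is the sorted list of its maximal vertical segments, and their extreme points are its *ends*. If an end of $X+Y$ equals $x+y$ with $x\in X$ and $y\in Y$, then $x$ and $y$ are ends. We compute tables recursively, and store one such decomposition with each end.

If $m=|I|<\kappa^6$, then $|F(I)|\lesssim s(I)$. In this case we split $I$ into halves and use (A) and (B).

Otherwise we apply Theorem 5 and set aside the smaller half of the bundles, rounding down. They contain at most $m/2$ indices. Choose a set $I_2$ of $\lfloor m/4\rfloor$ other indices with $A_i\subseteq G$, and let $I_1=I\setminus I_2$. Given the tables of
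$$
S=F(I_1)\quad\text{and}\quad T=F(I_2),
$$
we must find the table of $S+T$. Write $s=s(I)$.

First we divide the ends of $T$ approximately by $J$. Choose greedily a maximal dissociated set $D\subseteq\bigcup_{i\in I_2}A_i$. For each point $a$ of this union, record a vector $\xi(a)\in\{-1,0,1\}^D$ with $a=\sum_d\xi(a)_d\,d$. Add these vectors upwards along the stored decompositions. Every end $q$ of $T$ then receives a vector $x\in\sum_{i\in I_2}\xi(A_i)$ with $q=\sum x_dd$. Put
$$
q'=\sum_{d\in D}\lfloor x_d/J\rfloor\,d ,
$$
and let $T'$ be the set of these points. Any other $q\in T$ takes its $q'$ from the nearest end of its segment, with ties broken in a fixed way.

**Theorem 6.** *Every point of $JT'$ lies in $T+\sum_d b_dd$ for some integers $|b_d|\le J+2\kappa$.*

**Proof.** Take $J$ ends of $T$. The sum of their rounded coefficient vectors is an integer vector. In each coordinate it is within $J$ of the average of their vectors $x$. This average lies in $\sum_i\operatorname{conv}\xi(A_i)$, so by (D) it is within $2\kappa$ in each coordinate of a point of $\sum_i\xi(A_i)$. Now apply the map $x\mapsto\sum x_dd$. ∎

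The algorithm works at scales $h$ which are powers of two. The *cell* of a point $z=(x,y)$ is $[z]=(x,\lfloor y/h\rfloor)$. We also regard a cell as the set of its $h$ points. A signed sum of $j$ cells differs from the cell of the corresponding signed sum of points by at most $j$ vertical steps. Put
$$
D_h=[D]\cup\{0\},\qquad E=LD_h+\{0\}\times[-3L,3L].
$$
An end $q$ equals $Jq'$ plus at most $L$ elements of $D$. Consequently, if $q\in T$ is within $6h$ of an end of its segment, then for every $p$,
$$
[q]\in J[q']+E\quad\text{and}\quad[p+q]\in[p]+J[q']+E.\tag{4}
$$

A cell $(x,y)$ is *solid* in a set if the set contains $\{x\}\times[(y-2)h,(y+3)h]$. A point $p$ is *inner* if the set contains $p+je$ for all $|j|\le3h$. The cell of an inner point is solid. We write $U^\circ$ for the cells of $U$ that are solid in $S$, and $X^\circ$ for the cells of $X$ that are solid in $T$.

We maintain a union of segments $C\subseteq S+T$, and call $(p,q)\in S\times T$ *open* if $p+q\notin C$. We also maintain a family of *rectangles* $(U,W)$, with $U\subseteq[S]$ and $W\subseteq[T']$. Rectangles with an empty side are discarded. Covers by rectangles with small sumsets were used for other convolution problems by Chan and Lewenstein [6].

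Finally, let $Z$ be the set of cells $z$ such that some cell of $z+E$ is not contained in the current set $C$.

0. **Algorithm** `tablesum`
1. Let $h$ be the least power of two with $h\ge2\lambda m$. Start with $C=\emptyset$ and the rectangle $([S],[T'])$.
2. Halve $h$. In each rectangle, replace the cells of $U$ and $W$ by those of their halves that lie in $[S]$ and $[T']$, respectively.
3. For each rectangle, put $X=[T]\cap(J\cdot W+E)$. For each $(x,y)\in(U^\circ+X)\cup(U+X^\circ)$, add $\{x\}\times[yh,(y+2)h-1]$ to $C$.
4. If $h=1$, add all the sets $U+X$ to $C$, with witnesses, and return $C$.
5. Apply Theorem 3 to each rectangle. Keep a probe $(z,\tau,\Lambda)$ if $z+(J-\tau)a\in Z$ for some $a\in W$.
6. Replace each kept probe by $(z,\tau,\Lambda+D_h)$, and apply Theorem 4 to all of them together.
7. For each assigned pair $(P,\Lambda)$ and all $0\le j,\tau\le J$, form the rectangle with $W=[T']\cap\langle\langle\Lambda\rangle\rangle$ and $U=[S]\cap(P+j\langle\Lambda\rangle-\tau\cdot W)$. These replace the old rectangles. Go to line 2.

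In line 6 the sources are $U_0=[S]-JD_h$, the steps are $W_0=[T']+D_h$, and the targets are $Z$. Since $0\in D_h$, a kept probe lies in this corridor. It retains its depth $d$, because
$$
z-d(\Lambda+D_h)\subseteq U+(\tau-d)W-dD_h\subseteq U_0+(\tau-d)W_0 .
$$
Also $|\Lambda+D_h|\le2\kappa^2$. So Theorem 4 applies.

**Theorem 7.** *With high probability, `tablesum` returns $S+T$, with a decomposition of every end. After each execution of line 3, neither point of an open pair is inner.*

**Proof.** We maintain two properties whenever line 2 is entered. Neither point of an open pair $(p,q)$ is inner, and some rectangle satisfies $[p]\in U$ and $[q']\in W$. Both hold initially.

Line 2 preserves the second property. After halving, $q$ is within $6h$ of an end, so (4) gives $[q]\in X$.

Suppose that a solid cell and a nonempty cell have sum $(x,y)$. Adding any point of the nonempty cell to the segment around the solid one shows that $S+T$ contains $\{x\}\times[(y-1)h,(y+3)h]$. Hence line 3 adds only points of $S+T$, and it adds no ends. If $p$ or $q$ is inner, then its cell is solid and line 3 adds $p+q$. This restores the first property.

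At $h=1$, line 4 adds the sums of all remaining open pairs. These include all ends of $S+T$, and (B) finds their decompositions.

Otherwise, let $(p,q)$ be a pair that is still open. Theorem 3 gives a probe $(z,\tau,\Lambda_1)$ with $z=[p]+\tau[q']$ and $[q']\in\langle\Lambda_1\rangle$. Since $p+q\notin C$, (4) shows that this probe is kept. Theorem 4 assigns it a pair with $\Lambda_1\subseteq\langle\Lambda\rangle$ and $z\in P+j\langle\Lambda\rangle$. Thus $[q']\in\langle\langle\Lambda\rangle\rangle$, and $([p],[q'])$ lies in a rectangle of line 7. ∎

Halving $h$ doubles the number of cells. The next theorem shows that the corridor nevertheless remains small.

**Theorem 8.** *At every scale, the corridor used in line 6 satisfies $\sigma\lesssim s$.*

**Proof.** Fix $\tau$ and put
$$
B=\Big\{be+\sum_{d\in D}b_dd:\ |b|\le10Lh,\ |b_d|\le10L\Big\},
$$
where the coefficients are integers. Let
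$$
Y=\tau T'+B,\qquad S^-=\{p:\ p+4B\subseteq S\}.
$$

Let $z$ be any point in a cell of $K_\tau$. Undoing the rounding in $[z]\in U_0+\tau W_0$ gives $z\in S+Y$. In the same way, $[z]\in Z-(J-\tau)W_0$ gives a point $z^*\notin C$ with $z^*\in z+(J-\tau)T'+B$. In both calculations the coefficients of $D$ are at most $J+L$ in absolute value, and the vertical error is at most $(3J+4L+2)h$.

Suppose that $z\in S^-+Y$. Then Theorem 6 gives
$$
z^*\in S^-+JT'+2B\subseteq(S^-+3B)+T .
$$
Every point of $S^-+3B$ is inner in $S$. So $z^*$ is the sum of an open pair with an inner point, contrary to Theorem 7. Since $S^-\subseteq S$, it follows that
$$
h|K_\tau|\le|S+Y|-|S^-+Y|.\tag{5}
$$
Bounding the coordinates also gives $|S+Y|\lesssim s(m+h)$.

Every bundle set aside in $I_1$ has a sumset containing a translate of $\{0,d\}$, for each $d\in D\cup\{e\}$. Therefore the sumset of any $80L(\kappa+h)$ of these bundles contains a translate of $4B$. Form as many disjoint groups of this many bundles as possible, say $t$. Then $(m+h)/h\lesssim t+1$. If $t=0$, the claim follows from (5).

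Otherwise let $X_1,\dots,X_t$ be the sumsets of the groups. Let $X_0$ be the sum of $Y$ and the remaining summands of $S$. Apply (C), bounding the factor with $i=0$ by $|S+Y|$. For some $i\ge1$ we obtain
$$
\Big|\sum_{j\ne i}X_j\Big|\ge|S+Y|^{1-1/t}\ge|S+Y|\Big(1-\frac{\ln|S+Y|}{t}\Big).
$$
As $X_i$ contains a translate of $4B$, a translate of $\sum_{j\ne i}X_j$ lies in $S^-+Y$. The right side of (5) is therefore $\lesssim s(m+h)/t\lesssim sh$. ∎

**Theorem 9.** *If every $A_i$ contains $0$ and $e$, the table of $F(I)$ can be computed in time $\lesssim s(I)$, with high probability.*

**Proof.** Define the volume of a rectangle as
$$
|U+L(W-W)+L(D_h-D_h)| .
$$
The initial volume is $\lesssim s$, since the set has width $\lesssim s$ and height $\lesssim1$.

For a pair assigned in line 6, the hull $\langle\Lambda\rangle$ contains a translate of $D_h$. The set defining the volume of a new rectangle therefore lies in a translate of $P+i\Lambda-j\Lambda$ with $i,j\le\theta\kappa^{O(1)}$. So do the sets computed in line 7. By (3) and Theorem 8, the new rectangles have total volume $\lesssim s$. This bound does not depend on the old rectangles, so the hidden factors do not accumulate from one scale to the next.

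Line 2 increases a volume by a factor $O(L)$. By (A), (B) and Theorem 3, the work on a rectangle in lines 3–5 is $\lesssim$ its volume. For the test in line 5, we list $U+JW+E$, delete the cells contained in $C$, and add $-E-(J-\tau)\cdot W$ to what is left. A probe is kept exactly when its point belongs to the result. Up to a translation and a vertical segment of length $O(L)$, all these sets lie in the set defining the volume. Tests against $S$, $T$, $T'$ and $C$ use binary search.

Line 6 takes time $\lesssim s$ by Theorems 4 and 8. There are $O(\log N)$ scales, so the output has $\lesssim s$ segments, however many the inputs had.

The recursion has depth $O(\log N)$, and the index sets on each level are disjoint. Thus all tables below a node have total size $\lesssim s$. This pays for reading $S$ and $T$ and for constructing $T'$. Summing over the recursion gives the bound. ∎

## 5. Main algorithm

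We now turn items into summands $A_i$. The number of items can be much larger than the size of a solution, so we use Bringmann's colour coding [4].

**Theorem 10.** *Let $n$ integer points $(u_j,\epsilon_j)$ be given, with $u_j\ge0$ and $\epsilon_j=\pm1$, together with an integer $\rho\ge2$. In time $O(n)+\rho\Phi(\rho)$ we can compute a set of their subset sums, as a union of at most $\rho\Phi(\rho)$ arithmetic progressions with a common difference $(g,1)$. With probability at least $1-\rho^{-10}$, it contains the sum of every subset satisfying*
$$
\sum(u_j+1)\le\rho.\tag{6}
$$
*A subset giving any one reported sum can be found within the same time.*

**Proof.** Let $N$ be the larger of $\rho$ and a sufficiently large constant. Keep at most $\lfloor\rho/(u+1)\rfloor$ copies of each point $(u,\epsilon)$. This takes $O(n+\rho)$ time and leaves $O(\rho\log\rho)$ items.

Assign item $j$ to a uniformly random class among $1,\dots,\lfloor\rho/(u_j+1)\rfloor$. The items of class $i$ have $u_j\le\rho/i$. A fixed subset satisfying (6) has at most $2$ items in each class in expectation, and at most $\kappa$ with high probability.

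Divide each nonempty class randomly into $\kappa^2$ parts, and compute all sums using at most one item from each part. Let $A_i$ be the union of $\kappa$ independent trials. A trial separates any $\kappa$ given items with probability at least $1/2$. Thus $\sum A_i$ contains the sum of the fixed subset with high probability. There are only $O(\rho^2)$ relevant sums, so this holds for all of them together. The sets $A_i$ have the form required at the start of Section 4, with $\lambda=\kappa^2$ and $s_i=\lceil\kappa^2\rho/i\rceil$.

If there are fewer than $\kappa^6$ sets, add them by (A). Otherwise apply Theorem 5. The set $G$ is symmetric and contains an item, so it contains a point $(g,1)$. Compute the sumset of each bundle $I'$ by (A). It contains two points with difference $(g,1)$, which also shows that $|g|\le s(I')$.

Translate each bundle sumset so that it contains $0$ and $(g,1)$, and apply the map $(x,y)\mapsto(x-gy,y)$. The resulting sets contain $0$ and $e$. Their heights are $\lesssim1$, and their widths sum to $\lesssim N$. Apply Theorem 9 and undo the transformations.

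To recover a subset, descend the recursion. A point of $S+T$ is decomposed by trying each segment of $S$ and searching the corresponding column of $T$. Inside bundles and classes, scan the stored partial sumsets. This takes time $\lesssim N$.

The algorithm is stopped if it exceeds its time bound. Whatever the random choices, it produces only true subset sums. ∎

This gives the main result.

**Theorem 11.** *Let $n$ positive integer weights and a capacity $c$ be given.*

*(a) Suppose that the $\beta$ lightest items have weight $v\le c$, and put $r=c-v+1$. All $\mu\le c$ for which $(\mu,\beta)$ is attainable can be listed in time*
$$
O(n)+r\,2^{O(\sqrt{\log r\log\log r})}.
$$

*(b) The set of all attainable pairs $(\mu,\beta)$ with $\mu\le c$ can be found, as a union of arithmetic progressions with a common difference $(g,1)$, in time*
$$
O(n)+c\,2^{O(\sqrt{\log c\log\log c})}.
$$

*The algorithms are randomized and report only attainable pairs. The probability that any pair is missed is at most $(3r)^{-10}$ in (a) and $(2c)^{-10}$ in (b). A solution vector for one reported pair can be found within the same time.*

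**Proof.** For (b), apply Theorem 10 to the points $(w_j,1)$ with $\rho=2c$, and cut the progressions at weight $c$.

For (a), we may assume $\beta\ge1$. Following [13], we describe a solution by its difference from the $\beta$ lightest items. Find these items by linear time selection, and let $w^*$ be their largest weight. Put $u_j=|w_j-w^*|$. Let $\epsilon_j=-1$ for the selected items and $\epsilon_j=1$ for the others. Changing the status of a subset with sum $(x,y)$ gives
$$
\text{weight } v+x+yw^*\quad\text{and}\quad\text{cardinality }\beta+y.\tag{7}
$$

We therefore need the sums $(x,0)$ with $x<r$. In a subset with such a sum, cancel pairs of items with $u_j=0$ and opposite signs. Fewer than $r$ items have $u_j>0$, so fewer than $r$ items with $u_j=0$ remain. Thus (6) holds with $\rho=3r$. Apply Theorem 10 and read off the point of height zero, if there is one, from each progression. ∎

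**Corollary 12.** *With error probability at most $(2c)^{-10}$, the following can be found in time $O(n)+c\Phi(c)$:*

1. *the largest and smallest cardinality of every attainable weight $\mu\le c$;*
2. *the optimal value of SCKP for every capacity $0,\dots,c$, for any given charge $k$.*

**Proof.** If $g=0$, each progression in Theorem 11(b) concerns a single weight. Otherwise it covers an interval of one residue class modulo $|g|$, on which $\beta-\mu/g$ is constant. Sweep each residue class, keeping the constants of the current intervals in a search tree. This gives the extreme cardinalities. If $f(\mu)$ is the largest one, the optimal values are the prefix maxima of $\mu+kf(\mu)$. ∎

For one capacity and a large charge, the bound does not depend on $c$.

**Corollary 13.** *Put $\rho=4R\lceil R/k\rceil$. SCKP can be solved in time $O(n)+\rho\Phi(\rho)$, with error probability at most $\rho^{-10}$. For $k=\Omega(R)$, the time is $O(n)+R\Phi(R)$.*

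**Proof.** Let $\beta$ be the largest feasible cardinality, which weighted selection finds in $O(n)$ time. The cases $\beta=0$ and $\beta=n$ are trivial, and otherwise $c-v<R$.

An optimal solution with $\beta-\delta$ items has $k\delta\le c-v$, so $\delta<\Delta=\lceil R/k\rceil$. In (7) it has $y=-\delta$ and $x<\Delta R$. After cancellation, it changes fewer than $\Delta R$ items with $u_j>0$ and fewer than $\Delta R+\Delta$ others. So (6) holds. Weight and profit are linear along a progression, and its best feasible point is found in constant time. ∎

## 6. Inverse and collapsing problems

In the inverse problem the profits are $w_j-k$. Replacing the largest cardinality by the smallest in Corollary 12 solves it for all capacities up to $c$, with the same time and error bounds.

More generally, let the charge $k(\beta)$ and the capacity $c(\beta)\le c$ be arbitrary tabulated functions of the cardinality. Suppose that a solution has value $\mu+k(\beta)$. This includes the strongly correlated case of the collapsing problems mentioned in [13].

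Sweep the progressions of Theorem 11(b) by increasing $\beta$, keeping the current ones ordered by $\mu-g\beta$. One predecessor query for each $\beta$ gives the largest attainable $\mu\le c(\beta)$. The problem is therefore solved in time $O(n)+c\Phi(c)$, with the same error probability.

## 7. Conclusion

Recording the cardinalities of all subset sums up to $c$ costs only a subpolynomial factor. The exponents in Theorem 11 are conditionally optimal. By trying every $\beta$, an algorithm with time $r^{1-\varepsilon}2^{o(n)}$ would solve Subset Sum in time $c^{1-\varepsilon}2^{o(n)}$. This would refute the randomized Strong Exponential Time Hypothesis [1].

We do not know whether $\Phi$ can be replaced by a power of the logarithm, and we have not removed the randomization. For one capacity and a charge much smaller than $R$, Corollary 13 is not almost linear in $R$, and the single-target method of [7] is preferable. The results are asymptotic, and we make no claim about practical running times.

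## References

[1] A. Abboud, K. Bringmann, D. Hermelin, D. Shabtay, SETH-based lower bounds for Subset Sum and Bicriteria Path, ACM Trans. Algorithms 18 (2022).

[2] S. Baswana, S. Sen, A simple and linear time randomized algorithm for computing sparse spanners in weighted graphs, Random Structures Algorithms 30 (2007) 532–563.

[3] D. Bhati, A. Dhar, P. Dutta, M.S. Rajasree, K. Węgrzycki, On the Largest Cardinality Subset Sum, arXiv:2610.29280 (2026).

[4] K. Bringmann, A near-linear pseudopolynomial time algorithm for Subset Sum, Proc. SODA 2017.

[5] K. Bringmann, N. Fischer, V. Nakos, Deterministic and Las Vegas algorithms for sparse nonnegative convolution, Proc. SODA 2022.

[6] T.M. Chan, M. Lewenstein, Clustered integer 3SUM via additive combinatorics, Proc. STOC 2015.

[7] L. Chen, Y. Mao, G. Zhang, Subset Sum and integer programming feasibility test in near-optimal time, arXiv:2610.12953 (2026).

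[8] M. Deng, X. Mao, Z. Zhong, On problems related to unbounded SubsetSum: a unified combinatorial approach, Proc. SODA 2023.

[9] F. Eisenbrand, G. Shmonin, Carathéodory bounds for integer cones, Oper. Res. Lett. 34 (2006) 564–568.

[10] K. Gyarmati, M. Matolcsi, I.Z. Ruzsa, A superadditivity and submultiplicativity property for cardinalities of sumsets, Combinatorica 30 (2010) 163–174.

[11] C. Jin, X. Mao, Subset Sum in almost-linear time, arXiv:2610.20742 (2026).

[12] K. Koiliaris, C. Xu, A faster pseudopolynomial time algorithm for Subset Sum, Proc. SODA 2017.

[13] D. Pisinger, A fast algorithm for strongly correlated knapsack problems, Discrete Appl. Math. 89 (1998) 197–212.

[14] R. Seidel, On the all-pairs-shortest-path problem in unweighted undirected graphs, J. Comput. System Sci. 51 (1995) 400–403.

[15] R.M. Starr, Quasi-equilibria in markets with non-convex preferences, Econometrica 37 (1969) 25–38.
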